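# THE COST OF AVERAGING IN THE ZHANG–HAGER NONMONOTONE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search of Zhang and Hager [*SIAM J. Optim.*, 14 (2004), pp. 1043–1056] converges R-linearly on smooth, strongly convex functions. For condition number $\kappa$ and averaging weight $\eta<1$, the standard argument halves the error in $O(Q\kappa)$ iterations, where $Q=1/(1-\eta)$. We study how far this can be improved for Wolfe steps, large $\kappa$, and unrestricted dimension. For general gradient-related directions it cannot be improved. For steepest descent directions it can, and the exponent of $\kappa$ then depends on the sufficient decrease parameter $\delta$. The worst case is $O(\kappa+Q\kappa^{1-\sqrt\delta/5})$ for every $\delta$, and $\Omega(\kappa+Q\kappa^{1-25\sqrt\delta})$ for $\delta\le1/1200$. Thus the possible gain in the exponent has exact order $\sqrt\delta$. For $\delta>1/2$ the worst case is $\Theta(\kappa+Q\sqrt\kappa)$. The implied constants depend on the line search parameters.

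**Key words.** nonmonotone line search, R-linear convergence, worst-case complexity, lower bounds

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ belongs to the class $\mathcal F(m,L)$ of $m$-strongly convex functions with $L$-Lipschitz gradient. Let $\kappa=L/m$, let $x^*$ be the minimizer, and let $f^*=f(x^*)$. For iterates $x_{k+1}=x_k+\alpha_kd_k$, write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

Grippo, Lampariello, and Lucidi [7] proposed comparing a trial value with the largest of several recent function values. Zhang and Hager [14] compare it with a running average.

**Averaged Line Search.** Fix $0<\delta<\sigma<1$ and $\eta\in[0,1)$. Start with $C_0=f_0$ and $Q_0=1$. While $g_k\ne0$:

- **Step.** Take a descent direction $d_k$ and a stepsize $\alpha_k>0$ with
$$f_{k+1}\le C_k+\delta\alpha_kg_k^{\mathsf T}d_k.\tag{1.2}$$
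- **Average.** Take $\eta_k\in[0,\eta]$ and put
$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=C_k-(C_k-f_{k+1})/Q_{k+1}.\tag{1.3}$$

A *Wolfe step* also satisfies

$$g_{k+1}^{\mathsf T}d_k\ge\sigma g_k^{\mathsf T}d_k.\tag{1.4}$$

*Backtracking* divides a trial step by $\rho>1$ until (1.2) holds. In all cases $f_{k+1}\le C_{k+1}\le C_k$ and $Q_k\le Q:=1/(1-\eta)$. The number $Q$ measures the memory of the average.

Theorem 3.1 of [14] gives $f_k-f^*\le\theta^k(f_0-f^*)$ for bounded steps under the *direction assumption* $g_k^{\mathsf T}d_k\le-c_1\|g_k\|^2$, $\|d_k\|\le c_2\|g_k\|$. Its constant satisfies $1-\theta\le1/(Q\kappa)$. Theorem 3.2 of [14] shows that linearly convergent iterates are eventually accepted if the weights are close enough to 1. So one theorem calls for a long memory, while the other multiplies the iteration bound by its length. We ask whether this factor must be paid.

The product $Q\kappa$ comes from a short argument, which also introduces our notation. Define

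$$\Delta_k=\frac{C_k-f_{k+1}}{C_k-f^*},\qquad \Delta_{-1}=0,\qquad t_k=\frac{\Delta_k}{Q_{k+1}}.$$

Then $C_{k+1}-f^*=(1-t_k)(C_k-f^*)$, and therefore

$$\frac1Q\sum_{k<N}\Delta_k\le\sum_{k<N}t_k\le\ln\frac{f_0-f^*}{f_N-f^*}.\tag{1.5}$$

**Lemma 1.1.** *If $0<a\le1$ and $f_{k+1}\le C_k-(\delta a/L)\|g_k\|^2$ for each $k$, then*
$$f_N-f^*\le e^{-\delta aN/(2Q\kappa)}(f_0-f^*).$$

*Proof.* We have $\|g_k\|^2\ge2m(f_k-f^*)\ge2m(1-\Delta_{k-1})(C_k-f^*)$. Hence $\Delta_k\ge(\delta a/\kappa)(1-\Delta_{k-1})$, so $\Delta_{k-1}+\Delta_k\ge\delta a/\kappa$. Sum over $k$ and apply (1.5). ∎

By [14, Lemma 2.1], Wolfe steps under the direction assumption meet this hypothesis with $a=(1-\sigma)c_1^2/c_2^2$.

Dai [3] proved R-linear convergence for the maximum rule. Complexity bounds for nonmonotone searches appear in [2, 5, 6], and rates for the average under the Kurdyka–Łojasiewicz property appear in [8, 11]. The closest result to ours is due to Galli, Rauhut, and Schmidt [4, Theorem 1]. For gradient directions, in a stochastic setting, they show that a small enough weight leaves the monotone rate unchanged. They require $\delta>1/2$ and
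$$\eta<\Big(1+\frac{\alpha_{\max}}{(2\delta-1)\alpha_{\min}}\Big)^{-1},$$
where $\alpha_{\min}$ and $\alpha_{\max}$ bound the steps. This forces $Q<2$. We know of no earlier bound below $Q\kappa$ for long memory and unrestricted long steps, nor of a corresponding lower bound.

To state our results, let $\theta^*$ be the supremum of $\limsup_k(f_k-f^*)^{1/k}$ over all dimensions, all $f\in\mathcal F(m,L)$, and all runs with $d_k=-g_k$, Wolfe steps, and $\eta_k\equiv\eta$. Put $\mathcal N=1/(1-\theta^*)$. Up to a constant, $\mathcal N$ is the asymptotic worst-case number of iterations per halving of the error. For large $\kappa$ and all $\eta\in[0,1)$ we prove

$$c\,(\kappa+Q\kappa^{1-25\sqrt\delta})\ \le\ \mathcal N\ \le\ K(\kappa+Q\kappa^{1-\sqrt\delta/5})\qquad\text{if }\delta\le1/1200,\tag{1.6}$$

$$c\,(\kappa+Q\sqrt\kappa)\ \le\ \mathcal N\ \le\ K(\kappa+Q\sqrt\kappa)\qquad\text{if }\delta>1/2.\tag{1.7}$$

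The upper bound in (1.6) and the lower bound in (1.7) hold for every $\delta$. Here and below, $c$ and $K$ are positive constants that may change from line to line. They, and the meaning of "large $\kappa$," depend only on the fixed parameters $\delta,\sigma,\rho,a$.

In Lemma 1.1, $\delta$ affects only a constant factor. By (1.6) and (1.7), it affects the exponent in the true rate. This does not require a perverse choice of steps: the lower bound construction also works for backtracking from the unit step, with $\rho\delta$ in place of $\delta$.

Several ingredients are borrowed. The upper bounds start from the classical distance inequality for subgradient steps. We apply it to many comparison points at once, as is done in last-iterate analyses such as [13]. The lower bound uses the interpolation theorem of Taylor, Hendrickx, and Glineur [12], and the device of adding an orthogonal direction at each step [10]. Its recursive pattern of steps resembles the silver schedule of Altschuler and Parrilo [1]. Hard functions for predetermined long steps, without a line search, are built by Ma and Chen [9].

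Section 2 contains the upper bounds and section 3 the lower bounds. Section 4 combines them and compares steepest descent with general directions.

## 2. Linear convergence

A *gradient run* is a run of the averaged line search with $d_k=-g_k$ and $\alpha_k\ge a/L$ for a fixed $a\in(0,1]$. No upper bound is placed on the steps. By [14, Lemma 2.1] and its proof, this covers Wolfe steps, with $a=1-\sigma$. It also covers backtracking from any trial step of at least $1/L$, such as a Barzilai–Borwein step, with $a=(1-\delta)/\rho$.

In this section we normalize $f^*=0$ and $m=1$, so that $\alpha_k\ge a/\kappa$. We fix $N$ with $f_N>0$ and consider indices $k<N$.

By (1.5), a run is slow only if $f_{k+1}$ usually stays close to $C_k$. To limit this behavior we track the distance to every sublevel set. For $0<f(x)\le B$, define the *depth* and the *profile* of $(x,B)$ by

$$D=1-\frac{f(x)}B,\qquad p(u)=\frac{\operatorname{dist}\big(x,\{f\le(1-u)B\}\big)}{\sqrt{2B}},\quad0\le u\le1.$$

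The profile is continuous and convex, and it vanishes exactly on $[0,D]$. Hence $p(u)/u$ is nondecreasing, and so is $p(u)/(u-D)$ for $u>D$. Strong convexity gives $p(1)\le1$, so $p(u)\le u$.

Given $\varepsilon\in(0,1)$, put $B_k=C_k/(1-\varepsilon)$. At iteration $k$, let $p$, $p_+$, and $\hat p$ be the profiles of $(x_k,B_k)$, $(x_{k+1},B_k)$, and $(x_{k+1},B_{k+1})$. All three vanish on $[0,\varepsilon]$. Let $D$ and $D_+$ be the first two depths, and set

$$s=\frac{\alpha_k\|g_k\|^2}{2B_k},\qquad E_k=\Delta_{k-1}+\Delta_k+\Delta_{k+1}.$$

The definitions and (1.2) give

$$\varepsilon\le D\le\varepsilon+\Delta_{k-1},\qquad\varepsilon+2\delta s\le D_+\le\varepsilon+\Delta_k.\tag{2.1}$$

**Lemma 2.1.** *In a gradient run,*

$$p_+(u)^2-p(u)^2\le\alpha_k(s+D-u)\qquad(D\le u\le1),\tag{2.2}$$

$$\hat p(u)^2-p_+(u)^2\le2t_ku\qquad(0\le u\le1).\tag{2.3}$$

*If $E_k\le\varepsilon$, then also*

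$$p_+(u)^2\ge\frac{\delta a\,u^2}{8\kappa\varepsilon}\qquad(4\varepsilon\le u\le1).\tag{2.4}$$

*Proof.* Let $z$ be the projection of $x_k$ onto $\{f\le(1-u)B_k\}$. By convexity, $g_k^{\mathsf T}(x_k-z)\ge(u-D)B_k$. Expanding $\|x_k-\alpha_kg_k-z\|^2$ gives (2.2).

Next, $B_{k+1}=(1-t_k)B_k$. If $f(z)\le(1-u)B_k$, then $f((1-t_k)z+t_kx^*)\le(1-u)B_{k+1}$. Hence
$$\hat p(u)\le\sqrt{1-t_k}\,p_+(u)+t_k\hat p(1)\le p_+(u)+t_k.$$
Since $\hat p^2-p_+^2\le2\hat p(\hat p-p_+)$, we obtain (2.3).

Finally, convexity shows that the distance from $x_{k+1}$ to $\{f\le(1-u)B_k\}$ is at least $(u-D_+)B_k/\|g_{k+1}\|$. If $E_k\le\varepsilon$, then $D_+\le2\varepsilon$, and (1.2) at iteration $k+1$ gives $\|g_{k+1}\|^2\le\kappa\varepsilon B_k/(\delta a)$. This proves (2.4). ∎

**Lemma 2.2.** *Suppose $\Psi$ assigns a number in $[0,K]$ to each of these profiles, and that for some constant $c_0>0$ and each $k<N$,*

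$$\Psi(\hat p)-\Psi(p_+)\le K\kappa\varepsilon t_k,\tag{2.5}$$

$$\Psi(p_+)-\Psi(p)\le KE_k\quad\text{if }E_k\le c_0,\tag{2.6}$$

$$\Psi(p_+)-\Psi(p)\le KE_k-c\varepsilon\quad\text{if }E_k\le\varepsilon.\tag{2.7}$$

*Then, with a new constant $c$, we have $f_N\le2\exp(-cN/(\kappa+Q/\varepsilon))f_0$.*

*Proof.* Since $\Psi$ is bounded, (2.6) holds for all $k$ after enlarging $K$. After a second enlargement, so does (2.7). Add (2.5) to (2.7) and sum over $k<N$. The left side telescopes, and $\Delta_N\le1$, so (1.5) gives

$$c\varepsilon N\le2K+3K\sum_{k<N}\Delta_k+K\kappa\varepsilon\sum_{k<N}t_k\le2K+3K(Q+\kappa\varepsilon)\ln\frac{f_0}{f_N}.$$

The claim follows because $Q\ge1$ and $e^{2/3}<2$. ∎

**Theorem 2.3.** *For every $\delta\in(0,1)$, every gradient run on $f\in\mathcal F(m,L)$ satisfies*

$$f_N-f^*\le2\exp\Big(-\frac{cN}{\kappa+Q\kappa^{1-\sqrt\delta/5}}\Big)(f_0-f^*)\qquad\text{for each }N.$$

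*Proof.* Lemma 1.1 covers any bounded range of $\kappa$, so let $\kappa$ be large. Set

$$b=\frac{\sqrt\delta}2,\qquad\varepsilon=\kappa^{-(1-2b/5)},\qquad H=\frac{\kappa\varepsilon}{1+\ln(1/\varepsilon)},$$

$$\phi(h)=\int_0^h\min\{\tau,H\}\,d\tau,\qquad J(h)=\int_0^h\min\{\tau,H\}\,\frac{d\tau}\tau.$$

Note that $\phi'(h)\le J(h)\le h$, and that $J(h)=H(1+\ln(h/H))$ for $h\ge H$. For a profile $q$, define

$$h(v)=\max_{v\le u\le1}\frac{q(u)^2}{u^{2+b}},\qquad\Psi(q)=\int_0^1\phi(h(v))\,v^b\,dv.$$

Since $h(v)\le v^{-b}$ and $b<1/2$, we have $0\le\Psi\le1$.

*Step 1: properties of $h$.* Let $D_q<1$ be the depth associated with $q$. Let $u(v)$ be the smallest maximizer in the definition of $h(v)$. It is nondecreasing in $v$ and exceeds $D_q$. If $u=u(v)<1$, then for $u'>u$,
$$\Big(\frac{u'-D_q}{u-D_q}\Big)^2\le\frac{q(u')^2}{q(u)^2}\le\Big(\frac{u'}u\Big)^{2+b}.$$
Comparing derivatives at $u'=u$ gives $2/(u-D_q)\le(2+b)/u$. Therefore

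$$u(v)\ge\min\{1,\,2D_q/b\}.\tag{2.8}$$

For $v<v'$ we have

$$h(v')\le h(v)\le(v'/v)^b\,h(v').\tag{2.9}$$

Indeed, either $u(v)\ge v'$ and $h(v)=h(v')$, or the second inequality follows from $q(u(v))/u(v)\le q(v')/v'$.

By (2.9), $h$ is locally Lipschitz and $-h'\le bh/v$ almost everywhere. Let $A=\{v:u(v)=v\}$. If $v\notin A$, then $h$ is constant on $[v,u(v)]$, so $h'=0$ almost everywhere off $A$. Since $J(h(1))\le1$, it follows that for $0<v_1\le1$,

$$\int_{A\cap[v_1,1]}\phi'(h(v))\frac{dv}v\ \ge\ -\frac1b\int_{v_1}^1\frac{\phi'(h)}{h}\,h'\,dv\ \ge\ \frac{J(h(v_1))-1}b.\tag{2.10}$$

For another profile $\tilde q$, the corresponding maximum satisfies $\tilde h(v)\ge\tilde q(u)^2u^{-2-b}$ at $u=u(v)$. As $\phi$ is convex and nondecreasing,

$$\Psi(q)-\Psi(\tilde q)\le\int_0^1\phi'(h(v))\Big(\frac vu\Big)^b\,\frac{q(u)^2-\tilde q(u)^2}{u^2}\,dv,\qquad u=u(v).\tag{2.11}$$

*Step 2: the update of the average.* Take $q=\hat p$ and $\tilde q=p_+$ in (2.11). By (2.3), the integrand is at most $2Ht_k/\max\{v,\varepsilon\}$. The integral of this bound is $2\kappa\varepsilon t_k$, which proves (2.5).

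*Step 3: the gradient step.* Now take $q=p_+$ and $\tilde q=p$. Define

$$u_0=\max\Big\{D,\frac{2D_+}b\Big\},\qquad\omega=\frac{bu_0}{2D_+}\ge1,\qquad v_1=\Big(2+\frac1{8b}\Big)u_0,\qquad h_1=h(v_1).$$

Suppose $E_k\le c_0$. By (2.1), $v_1\le1$ if $c_0$ is small and $\kappa$ is large enough that $\varepsilon\le c_0$. Since $2s\le D_+/\delta$ and $\delta=4b^2$, we also have $v_1\ge2(s+D)$.

Bernoulli's inequality gives $(2+1/(8b))^b\le9/8+b<2$. So (2.8) and (2.9) imply, for all $v$,
$$h(v)\le h(2D_+/b)\le2\omega h_1,\qquad\text{and hence}\qquad\phi'(h(v))\le2\omega J(h_1).$$

By (2.2), $p_+(D)^2\le\alpha_ks$. Using the monotonicity of $p_+(u)/u$ for $u<D$, and (2.2) for $u\ge D$, we get
$$\frac{p_+(u)^2-p(u)^2}{u^2}\le\frac{\alpha_ks}{\max\{u,D\}^2}.$$
By (2.8), $\max\{u(v),D\}\ge\max\{v,u_0\}$. Thus the part of (2.11) outside $A\cap[v_1,1]$ is at most

$$2\omega J(h_1)\alpha_ks\int_0^\infty\frac{dv}{\max\{v,u_0\}^2}=\frac{2bs}{D_+}\,\alpha_kJ(h_1)\le\frac b\delta\,\alpha_kJ(h_1)=\frac{\alpha_kJ(h_1)}{4b}.$$

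On $A\cap[v_1,1]$, (2.2) bounds the integrand by $-\alpha_k\phi'(h(v))/(2v)$. Adding the two parts and using (2.10),

$$\Psi(p_+)-\Psi(p)\le\frac{\alpha_k}{2b}-\frac{\alpha_kJ(h_1)}{4b}.\tag{2.12}$$

Since $D\le1/2$, we have $\|g_k\|^2\ge2f_k\ge B_k$. Hence $\alpha_k\le2s\le\Delta_k/\delta$, and (2.12) implies (2.6).

If $E_k\le\varepsilon$, then $4\varepsilon\le v_1\le K\varepsilon$, and (2.4) gives $h_1\ge c\kappa^{-1}\varepsilon^{-1-b}$. Consequently
$$h_1/H\ge c\kappa^{-2}\varepsilon^{-2-b}=c\,\kappa^{b(1-2b)/5}.$$
The exponent is positive, so $J(h_1)\ge cH\ln\kappa\ge c\kappa\varepsilon$ for large $\kappa$. As $\alpha_k\ge a/\kappa$, (2.12) implies (2.7). Lemma 2.2 completes the proof. ∎

The square root comes from Step 3. There a loss of order $b/\delta$ competes with a gain of order $1/b$.

**Theorem 2.4.** *If $\delta>1/2$, then every gradient run on $f\in\mathcal F(m,L)$ satisfies*

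$$f_N-f^*\le2\exp\Big(-\frac{cN}{\kappa+Q\sqrt\kappa}\Big)(f_0-f^*)\qquad\text{for each }N.$$

*Proof.* Again let $\kappa$ be large. Put $\varepsilon=\kappa^{-1/2}$ and $\nu=\delta+1/2$, so that $1<\nu<2\delta<2$. Define
$$\Psi(q)=\varepsilon^{\nu-1}\int_\varepsilon^1q(u)^2u^{-\nu-2}\,du\le\frac1{\nu-1}.$$
By (2.3), $\Psi(\hat p)-\Psi(p_+)\le2t_k/\varepsilon=2\kappa\varepsilon t_k$, which is (2.5).

Let $\bar D=\max\{D,D_+\}$ and $\xi=D_+/\bar D$. If $\xi<1$, then $p_+(D)^2\le\alpha_ks$ and the convexity of $p_+$ give

$$\int_\varepsilon^{\bar D}\frac{p_+(u)^2}{u^{\nu+2}}\,du\le\frac{\alpha_ks}{\bar D^{\nu+1}}\int_\xi^1\Big(\frac{v-\xi}{1-\xi}\Big)^2\frac{dv}{v^4}=\frac{\alpha_ks}{\bar D^{\nu+1}}\cdot\frac{1-\xi}{3\xi}.$$

If $\xi=1$, the left side is zero and the final bound still holds. On $[\bar D,1]$ we use (2.2) with $D$ replaced by $\bar D$. Extending that integral to infinity lowers it by at most $\alpha_k$, so

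$$\int_{\bar D}^1\frac{p_+(u)^2-p(u)^2}{u^{\nu+2}}\,du\le\alpha_k\Big(\frac{s}{(\nu+1)\bar D^{\nu+1}}-\frac1{\nu(\nu+1)\bar D^{\nu}}+1\Big).$$

Add the two bounds and use $\nu+1\le3$ and $s\le\xi\bar D/(2\delta)$. This gives

$$\Psi(p_+)-\Psi(p)\le\alpha_k\varepsilon^{\nu-1}\Big(1-\frac{\bar D^{-\nu}}{\nu+1}\Big(\frac1\nu-\frac1{2\delta}\Big)\Big).$$

By (2.1), $\bar D\le\varepsilon+E_k$. So the right side is negative when $E_k\le c_0$ and $c_0$ is small. When $E_k\le\varepsilon$, it is at most $-c\alpha_k/\varepsilon\le-ca\varepsilon$. Lemma 2.2 applies. ∎

## 3. Lower bounds

Throughout this section $\eta_k\equiv\eta$, so $Q_k$ increases to $Q$. We first prescribe iterates, gradients, and function values. We then show that a smooth, strongly convex function realizes them.

The idea is to keep $f_{k+1}$ near $C_k$ by repeatedly storing the missing height in new coordinates. Halving the gap requires steps that are shorter by a factor $2(1+\zeta)$. Condition (1.2) permits this when $\delta/\zeta^2$ is small.

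Fix $\rho\ge1$ with $\rho\delta\le1/1200$, and an integer $M\ge1$ with $Q\ge4M$. Set

$$\zeta=17\sqrt{\rho\delta}\le\tfrac12,\qquad z=2(1+\zeta)\le3,\qquad\lambda_i=\zeta^2z^i/24.$$

For $1\le i\le M$, choose $\tau_i\in[z^{-i}/\rho,\,z^{-i}]$. If $\rho>1$, take $\tau_i$ to be an integer power of $\rho$.

**The schedule.** Consider a tree whose root, at level 0, has one child, and whose nodes at levels $1,\dots,M-1$ have two children each. A *full round* is a depth-first traversal, with one iteration for each crossing of an edge. It has $2(2^M-1)$ iterations. An iteration between levels $i-1$ and $i$, in either direction, has *level* $i$ and stepsize $\alpha_k=\tau_i$. An *idle round* is a single iteration of level 1 that stays at the root. The run makes idle rounds until $Q_k\ge Q/2$, and full rounds from then on.

Let $S_k$ be the value of $C$ at the start of the round containing iteration $k$, with $S_{-1}=1$. Let $\ell_k$ be the level of the node occupied before iteration $k$. Put

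$$e_k=2^{-\ell_k}S_{k-1},\qquad r_k=\big(9z^{-\ell_k}e_k/\zeta\big)^{1/2}.$$

**The iterates.** Let $\mathbf u_0,\mathbf v_0,\mathbf u_1,\mathbf v_1,\dots$ be orthonormal. We reduce to finite dimension later. When iteration $k$ descends to a node of level $i$, assign to that node the vector $\mathbf u_k$ and the *energy* $\frac12\lambda_i(\mathbf u_k^{\mathsf T}y)^2$. Let the quadratic form $F(y)$ be the sum of all these energies.

Start with $y_0=0$ and $f_0=C_0=1$. Given $y_k$, let $\tilde y=y_k-\alpha_k\nabla F(y_k)$.

- In a descent of level $i$, set $y_{k+1}=\tilde y+Y\mathbf u_k$, with $Y\ge0$ chosen so that $F(y_{k+1})=C_k-2^{-i}S_k$.
- In an ascent, obtain $y_{k+1}$ from $\tilde y$ by setting the coordinate of the departed node to zero.
- In an idle round, set $y_{k+1}=y_k=0$.

Finally, define

$$x_k=y_k+r_k\mathbf v_k,\qquad g_k=\frac{x_k-x_{k+1}}{\alpha_k},\qquad f_{k+1}=C_k-\delta\alpha_k\|g_k\|^2,\tag{3.1}$$

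and obtain $C_{k+1}$ from (1.3). Only the current node and its ancestors have nonzero coordinates in $y_k$. Between its creation and its removal, each coordinate is nonnegative and nonincreasing.

**Lemma 3.1.** *The construction is well defined. If iteration $k$ has level $i$ and $S=S_k$, then*

$$\delta\alpha_k\|g_k\|^2\le2^{-i-1}S,\tag{3.2}$$

*and the energy created in a descent is at most $2^{1-i}S$. Moreover, for each $k$,*

$$e_k/4\le f_k-F(y_k)\le3e_k/2.\tag{3.3}$$

*Proof.* We argue by induction, assuming the claims for the iterations before $k$. Note that (3.3) holds at $k=0$.

Consider a node of level $\ell\ge1$ that is entered at iteration $j\le k$ and is not left for its parent by the end of iteration $k$. A visit to this node, including entry and exit, contains $2^{i-\ell+1}$ iterations of each level $i$ with $\ell\le i\le M$. By (3.2) and $Q/2\ge2M$, each completed one lowers $C$ by at most $2^{-i-1}S/(2M)$. Hence
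$$0\le C_j-C_k\le2^{-\ell-1}S.$$
The same count shows that $C$ falls by at most $S/4$ in a full round. By (3.2), this is also true of an idle round. In particular, $S_{k-1}\le4S/3$.

The stepsizes strictly between entry and exit sum to at most

$$T_\ell=\sum_{i>\ell}2^{i-\ell+1}z^{-i}=\frac{2z^{-\ell}}\zeta.\tag{3.4}$$

A gradient step $\alpha$ on $F$ lowers an energy of level $i$ by at most $2\alpha\lambda_i\cdot2^{1-i}S$. Let $F^\ell$ be the total energy of the node and its ancestors. Then

$$0\le F^\ell(y_{j+1})-F^\ell(y_{k+1})\le4T_\ell S\sum_{i=1}^\ell2^{-i}\lambda_i\le\frac{1+\zeta}3\,2^{-\ell}S\le2^{-\ell-1}S.$$

Since $C_j-F^\ell(y_{j+1})=2^{-\ell}S$, we conclude that

$$2^{-\ell-1}S\le C_k-F^\ell(y_{k+1})\le3\cdot2^{-\ell-1}S.\tag{3.5}$$

This also holds at the root, with $F^0=0$.

Now let iteration $k$ have level $i$. If it is a descent, apply (3.5) to the parent, for which $F^{i-1}(y_{k+1})=F(\tilde y)$. The required new energy then lies in $[0,2^{1-i}S]$, so $Y$ exists.

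In a full round, $x_k-x_{k+1}$ has three orthogonal parts. In units of $(2z)^{-i}S$, their squared norms are bounded as follows.

- The gradient step on the levels below $i$ contributes at most $\zeta/6$, since $\|\nabla F^{i-1}(y_k)\|^2\le4S\sum_{l<i}2^{-l}\lambda_l$.
- The created or removed coordinate contributes at most $96/\zeta^2$, by the energy bound.
- The term $r_k^2+r_{k+1}^2$ contributes at most $(9/\zeta)(1+8z/3)\le81/\zeta$.

In an idle round only the last term occurs, and it contributes at most $(9/\zeta)(14z/3)\le126/\zeta$. In both cases the total is below $137/\zeta^2$. Since $\alpha_k\ge z^{-i}/\rho$,
$$\delta\alpha_k\|g_k\|^2\le\frac{137\rho\delta}{\zeta^2}\,2^{-i}S=\frac{137}{289}\,2^{-i}S,$$
which proves (3.2).

After a descent, $C_k-F(y_{k+1})=e_{k+1}$ and $C_k-f_{k+1}\le e_{k+1}/2$. Otherwise, (3.5) places $C_k-F(y_{k+1})$ in $[e_{k+1}/2,\,3e_{k+1}/2]$, and $C_k-f_{k+1}\le e_{k+1}/4$. In both cases (3.3) holds at $k+1$. ∎

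Adjoin an index $*$ for which $x_*,y_*,g_*,f_*,e_*,r_*$ all vanish.

**Lemma 3.2.** *Let $m=\zeta^2/72$ and $L=16\rho z^M/\delta$. For distinct $j,k\in\{*,0,1,\dots\}$,*

$$f_j-f_k-g_k^{\mathsf T}(x_j-x_k)\ge m\|x_j-x_k\|^2+\frac{\|g_j-g_k\|^2}L+\frac{e_j+e_k}8.\tag{3.6}$$

*Proof.* We first show that the left side is at least

$$F(y_j-y_k)+e_j/4+e_k/2.\tag{3.7}$$

For $k=*$, this is (3.3). Otherwise write
$$g_k=\nabla F(y_k)+q_k+(r_k\mathbf v_k-r_{k+1}\mathbf v_{k+1})/\alpha_k,$$
where $q_k$ lies along the created or removed coordinate. Since $F$ is quadratic, (3.3) bounds the left side of (3.6) from below by

$$F(y_j-y_k)+\frac{e_j}4-\frac{3e_k}2+\frac{r_k^2}{\alpha_k}-q_k^{\mathsf T}(y_j-y_k).\tag{3.8}$$

Put $\ell=\ell_k$.

*Case 1: a descent or an idle round.* Here $q_k$ is a nonpositive multiple of $\mathbf u_k$, and $\mathbf u_k^{\mathsf T}y_j\ge0=\mathbf u_k^{\mathsf T}y_k$. Hence $q_k^{\mathsf T}(y_j-y_k)\le0$.

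*Case 2: an ascent.* Let $\mathbf u$ be the vector of the departed node, let $Y=\mathbf u^{\mathsf T}y_k$, and let $Y_0$ be the value of this coordinate at creation. Then $q_k=(1/\alpha_k-\lambda_\ell)Y\mathbf u$ is a nonnegative multiple of $\mathbf u$, and $\mathbf u^{\mathsf T}y_j\le Y_0$. By (3.4), the energy lost since creation satisfies $\frac12\lambda_\ell(Y_0^2-Y^2)\le4\lambda_\ell T_\ell e_k$. Therefore
$$q_k^{\mathsf T}(y_j-y_k)\le\frac{Y(Y_0-Y)}{\alpha_k}\le\frac{Y_0^2-Y^2}{2\alpha_k}\le\frac{8z^{-\ell}e_k}{\zeta\alpha_k}.$$

In both cases, the last two terms of (3.8) total at least $z^{-\ell}e_k/(\zeta\alpha_k)\ge2e_k$. This proves the bound (3.7).

Now $F(y_j-y_k)\ge m\|y_j-y_k\|^2$ and $mr_k^2\le e_k/16$. By (3.2), $\|g_k\|^2\le\rho z^Me_k/(2\delta)$, so $2\|g_k\|^2/L\le e_k/16$. The same bounds hold for $j$. Inequality (3.6) follows, because
$$\|x_j-x_k\|^2=\|y_j-y_k\|^2+r_j^2+r_k^2,\qquad\|g_j-g_k\|^2\le2\|g_j\|^2+2\|g_k\|^2.\qquad∎$$

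We use the following result [12, Theorem 4]. For $0\le m<L$, finitely many triples $(x_k,g_k,f_k)$ are the points, gradients, and values of a function in $\mathcal F(m,L)$ if and only if, for all $j$ and $k$,

$$f_j-f_k-g_k^{\mathsf T}(x_j-x_k)\ge\frac{\frac1L\|g_j-g_k\|^2+m\|x_j-x_k\|^2-\frac{2m}L(g_j-g_k)^{\mathsf T}(x_j-x_k)}{2(1-m/L)}.\tag{3.9}$$

**Theorem 3.3.** *Suppose $\rho\ge1$, $\rho\delta\le1/1200$, $\kappa$ is large, and $Q\ge6\ln\kappa$. Then there are a function $f\in\mathcal F(m,L)$ on a finite-dimensional space, with $L/m=\kappa$, and a run with $d_k=-g_k$ such that*

$$\liminf_{k\to\infty}\,(f_k-f^*)^{1/k}\ge1-\frac K{Q\,\kappa^{1-25\sqrt{\rho\delta}}}.$$

*Each $\alpha_k$ is the largest step satisfying (1.2), and is a Wolfe step. If $\rho>1$, it is the step found by backtracking from the trial step 1.*

*Proof.* In Lemma 3.2, $L/m=K_0z^M$ for a constant $K_0\ge2$. Let $M$ be the largest integer with $K_0z^M\le\kappa$. Then $4M\le4\log_2\kappa\le Q$, so the construction applies. Increase $L$ to $\kappa m$, which preserves (3.6).

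*Finite dimension.* In this paragraph, implied constants may depend on $M$ and $Q$. The vectors $x_k$ and $g_k$ involve only basis vectors whose indices are within $W=2^{M+1}$ of $k$. The quantities $\|x_k\|^2$, $\|g_k\|^2$, and $f_k$ are $O(e_k)$. The first iteration of a round lowers $C$ by at least $\delta r_k^2/Q\ge\delta S_k/Q$. Hence $e_j/e_k\to0$ uniformly as $j-k\to\infty$.

For a large integer $P$, map the data linearly into $\mathbb R^{2P}$ by reducing the indices of the basis vectors modulo $P$. This preserves $\|g_k\|$ and the relation $x_{k+1}=x_k-\alpha_kg_k$. It preserves (3.6) if one index is $*$ or if $|j-k|<P-2W$. Now suppose $j-k\ge P-2W$. In (3.6) for $(j,k)$ or $(k,j)$, replacing $j$ by $*$ changes each side by $O(\sqrt{e_je_k})$. For large $P$ the total change is below $e_k/8$. So the mapped data satisfy (3.6), without its last term, for all pairs.

*Interpolation.* Adding the inequalities for $(j,k)$ and $(k,j)$ gives $(g_j-g_k)^{\mathsf T}(x_j-x_k)\ge0$. Since $L\ge2m$, (3.9) follows. Interpolate the triples with indices $*,0,\dots,N$. The interpolants vanish at the origin together with their gradients, and these gradients are $L$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ as $N\to\infty$. The limit $f\in\mathcal F(m,L)$ realizes all the data, with $x^*=0$ and $f^*=0$.

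*The line search.* The function $\psi(\alpha)=f(x_k-\alpha g_k)+\delta\alpha\|g_k\|^2$ is strictly convex, and $\psi(0)\le C_k=\psi(\alpha_k)$. Hence $\psi'(\alpha_k)>0$. This shows that every longer step violates (1.2). It also gives $g_{k+1}^{\mathsf T}g_k<\delta\|g_k\|^2$, which implies (1.4). If $\rho>1$, then $\alpha_k$ is a negative integer power of $\rho$, so backtracking stops exactly there.

*The rate.* A full round has $2^i$ iterations of level $i$, and at least $2^M$ iterations in all. By (3.2), it lowers $C$ by at most $MS/Q\le S/4$, and its function values are at least $S/2$. Thus

$$\liminf_kf_k^{1/k}\ge(1-M/Q)^{2^{-M}}\ge1-\frac{2M}{2^MQ}.$$

Finally, $2^M\ge c\kappa^{1/\log_2z}$ and $1/\log_2z\ge1-\zeta/\ln2\ge1-24.6\sqrt{\rho\delta}$. Replacing $24.6$ by $25$ absorbs the factor $M\le\log_2\kappa$. ∎

The next bound holds for all $\delta$ and needs only two variables.

**Theorem 3.4.** *Let $0<\delta<\sigma<1$, let $\kappa$ be large, and let $f(y,w)=(y^2+\kappa w^2)/2$. For each $\eta\in[0,1)$ there is a run with $d_k=-g_k$ and Wolfe steps such that*
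$$\limsup_kf_k^{1/k}\ge1-\frac K{\kappa+Q\sqrt\kappa}.$$

*Proof.* Put $\chi=\kappa|w|/|y|$ and $\varepsilon=\kappa^{-1/2}$. A step $\alpha$ multiplies $y$ by $1-\alpha$ and $w$ by $1-\alpha\kappa$. Condition (1.4) becomes

$$(1-\alpha)+(1-\alpha\kappa)\chi^2\le\sigma(1+\chi^2).\tag{3.10}$$

Let $\tau=(\kappa-1)/(\kappa+1)$ and $\chi^2=(\tau-\sigma)/(\tau+\sigma)$. The constant step $\alpha=2/(\kappa+1)$ preserves $\chi$ and gives equality in (3.10). Thus $f_k-f_{k+1}=\frac12(1+\sigma)\alpha\|g_k\|^2$, which implies (1.2). This run has

$$f_{k+1}=\tau^2f_k\ge(1-4/\kappa)f_k.\tag{3.11}$$

It therefore suffices to treat $Q\ge2K_1/\varepsilon$, where the constant $K_1$ is specified below.

Fix an integer $j_0$ with $\delta^{2j_0}\le1/4$. A round starts with $Q_k\ge Q/2$, $S=C_k$, $\chi=\sigma^{-1/2}$, and $1-5\varepsilon\le f_k/S\le1-4\varepsilon$. It consists of

- (a) $\lceil1/\varepsilon\rceil$ steps of size $2/(\kappa+1)$;
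- (b) one step of size $(1+\xi)/\kappa$, where $\xi\in[0,1]$;
- (c) $j_0$ steps of size $1-\delta$, followed by one of size $1-\varepsilon$;
- (d) the step $\alpha>1$ after which $\frac12y^2(1+1/(\sigma\kappa))=(1-5\varepsilon)S$.

The steps in (c) do not decrease $\chi$, and (d) multiplies $\chi$ by at least $\kappa$. The final value of $\chi$ is continuous in $\xi$. It is zero at $\xi=0$ and exceeds $\sigma^{-1/2}$ at $\xi=1$. Choose $\xi$ so that it equals $\sigma^{-1/2}$. Then the round ends with $f=(1-5\varepsilon)S$, and $\chi=O(1/\kappa)$ from the end of (b) to the start of (d).

Condition (3.10) holds in (a) and (b) because $\alpha\ge1/\kappa$ and $\sigma\chi^2=1$. It holds in (c) and (d) because $\alpha\ge1-\sigma$.

All function values in the round lie in $[0,S]$, and those in (a) and (b) are $(1-O(\varepsilon))S$. Hence $\sum(S-f_{k+1})\le K_1S$ over the round, for a constant $K_1$. By (1.3), $C$ stays between $(1-2K_1/Q)S\ge(1-\varepsilon)S$ and $S$. In particular, the starting conditions hold for the next round.

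To verify (1.2), we bound $f_{k+1}+\delta\alpha_k\|g_k\|^2$ as $\kappa\to\infty$.

- In (a) and (b), it is at most $(1-4\varepsilon+O(\varepsilon^2))S$.
- For a step $1-\delta$, it is at most $(2\delta-\delta^2+o(1))f_k$.
- For the step $1-\varepsilon$, it is at most $(1/2+o(1))S$, since $y^2\le S/2$.
- In (d), it is at most $(1-4\varepsilon+o(\varepsilon))S$, since $|y|\le\varepsilon\sqrt{S/2}$ and $\alpha|y|\le|y|+\sqrt{2S}$.

Each bound is below $(1-\varepsilon)S$ for large $\kappa$, so (1.2) holds.

To begin the run, start from $(1,\xi)$ and take steps $1-\delta$ until $Q_k\ge Q/2$. Then set $S=C_k$ and perform (c) and (d). Choose $\xi\in[0,1]$ by continuity as before. Again $\chi=O(1/\kappa)$ before (d), so the same estimates show that these are Wolfe steps and that they lead to the starting conditions of a round.

Every later round has at least $1/\varepsilon$ iterations and multiplies $S$ by at least $1-2K_1/Q$. Along the ends of the rounds we obtain $\limsup_kf_k^{1/k}\ge1-4K_1\varepsilon/Q$. ∎

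## 4. Worst-case comparisons

We first collect the results for steepest descent.

**Corollary 4.1.** *For fixed $0<\delta<\sigma<1$, large $\kappa$, and all $\eta\in[0,1)$, the bounds (1.6) and (1.7) hold.*

*Proof.* The upper bounds follow from Theorems 2.3 and 2.4 with $a=1-\sigma$. Theorem 3.4 gives the lower bound in (1.7), and in particular $\mathcal N\ge c\kappa$. This already implies the lower bound in (1.6) when $Q<6\ln\kappa$. Otherwise, combine it with Theorem 3.3 for $\rho=1$. ∎

The improvement over $Q\kappa$ disappears when the direction may differ from $-g_k$ by any fixed relative amount.

**Theorem 4.2.** *Fix $r>1$, and let constants depend also on $r$. For large $\kappa$ and any constant weight $\eta\in[0,1)$, the quadratic of Theorem 3.4 has a run with Wolfe steps such that $\|d_k+g_k\|\le\|g_k\|/r$ for all sufficiently large $k$, and*
$$\lim_kf_k^{1/k}\ge1-\frac K{Q\kappa}.$$

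*Proof.* Let $A=8r^2$. If $Q<4A$, use the run in (3.11). Otherwise start with $\chi=r$, and put $G_k=C_k/f_k-1$. Take the Wolfe steps $d_k=-x_k$, $\alpha_k=1-\delta$ until $Q_k\ge Q/2$. At that point $G_k\ge(\delta^{-2}-1)/2\ge A/\kappa$.

From then on, let
$$\tau=\Big(1-\frac{4A}{Q\kappa}\Big)^{1/2},\qquad\alpha_k=\frac{1+\tau}\kappa,\qquad d_k=-(\xi y,\kappa w),\qquad\xi=\kappa\,\frac{1-\tau}{1+\tau}\in[0,1].$$
This step sends $(y,w)$ to $\tau(y,-w)$, so $\chi$ remains $r$ and $f_{k+1}=\tau^2f_k$. We have $\|d_k+g_k\|\le|y|\le\|g_k\|/r$. Also $g_{k+1}^{\mathsf T}d_k=\tau y^2(r^2-\xi)\ge0$, which gives (1.4).

Since $-\alpha_kg_k^{\mathsf T}d_k\le Af_k/\kappa$, condition (1.2) holds whenever $G_k\ge A/\kappa$. This inequality persists, because (1.3) gives
$$G_{k+1}\ge\Big(1-\frac2Q\Big)(G_k+1-\tau^2)\ge\frac A\kappa\Big(1-\frac2Q\Big)\Big(1+\frac4Q\Big)\ge\frac A\kappa.\qquad∎$$

For all sufficiently large $k$, which is all that [14] requires, these directions satisfy the direction assumption with $c_1=1-1/r$ and $c_2=1+1/r$. Under that assumption alone, the order $Q\kappa$ in Lemma 1.1 is therefore optimal.

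The monotone search, $Q=1$, has a worst case of order $\kappa$. For Wolfe steps, the memory that can be used without increasing this order is as follows.

- For general gradient-related directions, only bounded $Q$ is free.
- For steepest descent with $\delta\le1/1200$, every $Q=O(\kappa^{\sqrt\delta/5})$ is free, and $Q$ is not free if $Q/\kappa^{25\sqrt\delta}\to\infty$.
- For steepest descent with $\delta>1/2$, $Q$ is free exactly when $Q=O(\sqrt\kappa)$.

**Remark.** For $\delta\le1/2$ we have not determined the exact exponent of $\kappa$ in the memory term. At the value $\delta=10^{-4}$ used in [14], (1.6) places it between $0.75$ and $0.998$. The examples of Theorem 3.3 have $\kappa\ge\delta^{-2}$ and high dimension. They limit what can be proved and do not describe typical performance.
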